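\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pb}{\overline{\Phi}}

\title{A Short Proof that FWER Vanishes for Correlated Normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For normal test statistics with a common positive correlation, the familywise
error rate (FWER) of the Bonferroni method is known to vanish as the number of
hypotheses increases. We prove this with a single union bound. The argument
uses the independence of uncorrelated jointly normal variables, and it needs
neither a common-factor representation nor any estimate of the normal tail. It
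also covers general correlation matrices, without Slepian's inequality, and
generalized familywise error rates. In the equicorrelated case the resulting
general bound is sharp up to a factor depending only on the target level.
\end{abstract}

\section{Introduction}

Test statistics in a large study are seldom independent. Treatments compared
with one control share the noise of that control, and neighbouring genetic
markers carry overlapping information. The Bonferroni method, which tests each
of $n$ hypotheses at level $\alpha/n$, keeps the probability of a false
rejection at or below $\alpha$ under every form of dependence. It is natural to
ask how far below $\alpha$ this probability, the familywise error rate (FWER),
actually falls.

For normal statistics with common correlation $\rho$, Das and
Bhandari~\cite{DasB} obtained the asymptotic bound $\alpha(1-\rho)$. Dey and
Bhandari~\cite{DB} then proved that the limit is zero whenever $\rho>0$, and
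extended this to unequal correlations. Earlier, Proschan and Shaw~\cite{PS} had
shown that the limit can be zero even for correlations that decrease slowly to
zero, and the limit theory of the equicorrelated maximum goes back to
Berman~\cite{Berman}. Dey has since treated stepwise procedures~\cite{DeyStep}
and non-normal models~\cite{DeyBeyond}.

This note gives a simpler proof of the theorem of Dey and Bhandari. The proofs
that we have seen extract a common factor from the statistics, and then control
the maximum of the remaining independent parts by estimating the normal tail.
We need neither step. We observe instead that a rejection is almost always
accompanied by a moderately large value of the \emph{first} statistic, and that
one fixed statistic is rarely large.

The ingredients are classical. Comparing all the events of a union with one
distinguished event is the idea of Kounias~\cite{Kounias}. It was applied to the
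present problem by Dey~\cite{DeyBounds}, but the resulting bounds do not tend to
zero, as noted in~\cite{DeyBeyond}. The closest argument that does reach zero is
that of~\cite[Theorems 3.1 and 3.2]{DeyBeyond}, which truncates the common
factor at a multiple of the Bonferroni cutoff. Our contribution is to lower the
threshold in Kounias's distinguished event to such a multiple, after which the
usual regression of one normal variable on another finishes the proof.

Section 2 fixes the notation and recalls the earlier approach. Section 3 gives
the proof, followed by its version for general correlation matrices. Section 4
deals with generalized familywise error rates, Section 5 with the rate of
convergence, and Section 6 concludes.

\section{Preliminaries}

Let $X_1,\ldots,X_n$ be jointly normal with means $\mu_i$, unit variances and
correlation matrix $\mathbf{\Sigma}_n=(\rho_{ij})$, which may be singular. Write
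$\Phi$ for the standard normal distribution function and $\Pb=1-\Phi$. At level
$\alpha\in(0,1)$, the one-sided Bonferroni method rejects $H_{0i}:\mu_i=0$ when
$X_i$ exceeds $c_{\alpha,n}=\Phi^{-1}(1-\alpha/n)$. Directly from this
definition,
\begin{equation}\label{cutoff}
\Pb(c_{\alpha,n})=\alpha/n,\qquad c_{\alpha,n}>0\ \text{ for } n\ge2,\qquad
c_{\alpha,n}\to\infty .
\end{equation}
All probabilities below are taken under the global null
$\mu_1=\cdots=\mu_n=0$, and
\[
\FWER(n,\alpha,\mathbf{\Sigma}_n)
=\PP\bigl(X_i>c_{\alpha,n}\text{ for some } i\le n\bigr).
\]
Under any other configuration only the indices with $\mu_i=0$ are counted, so
our upper bounds remain valid. When $\rho_{ij}=\rho$ for all $i\ne j$ we write
$\FWER(n,\alpha,\rho)$.

For comparison, we recall the earlier approach. It starts from the
representation
\begin{equation}\label{factor}
X_i=\sqrt{\rho}\,Y+\sqrt{1-\rho}\,W_i,\qquad
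Y,W_1,\ldots,W_n\ \text{ independent } N(0,1),
\end{equation}
and establishes, in one form or another, the tail comparison
\begin{equation}\label{tail}
n\,\Pb(\lambda c_{\alpha,n})\to0\qquad\text{for }\lambda>1 .
\end{equation}
In~\cite{DB} this comes from Mills' ratio and the asymptotics of
$c_{\alpha,n}$; the factor $Y$ is then integrated out by dominated convergence,
and $\rho=1$ is treated separately. In~\cite{DeyBeyond} it comes from
l'H\^opital's rule and a limit of density ratios. One can shorten these proofs
by applying a union bound to the $W_i$, or by quoting the extreme-value fact
that $\max_i W_i/c_{\alpha,n}\to1$ in probability, but both shortcuts still rest
on \eqref{factor} and \eqref{tail}. Neither \eqref{factor} nor \eqref{tail} is
used in Sections 3 and 4.

\section{Main Results}

We begin with the main theorem of~\cite{DB}.

\begin{theorem}[Dey and Bhandari]\label{main}
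If $0<\alpha<1$ and $0<\rho\le1$, then $\FWER(n,\alpha,\rho)\to0$ as
$n\to\infty$.
\end{theorem}

The proof has two steps:
\begin{enumerate}
\item A rejection of $H_{0i}$ forces either $X_1$ or a residual independent of
$X_i$ to be large.
\item In the union bound, the first alternative is counted only once, and the
second carries the weight $\alpha/n$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{main}]
Put $c=c_{\alpha,n}$ and $t=\rho c/2$. For $2\le i\le n$, let
$R_i=\rho X_i-X_1\sim N(0,1-\rho^2)$. The pair $(R_i,X_i)$ is jointly normal
with covariance $\rho-\rho=0$, so $R_i$ is independent of $X_i$. If $X_i>c$,
then $X_1+R_i=\rho X_i>2t$, so $X_1>t$ or $R_i>t$. Also, $X_1>c$ implies
$X_1>t$. Hence, for $n\ge2$,
\begin{equation}\label{key}
\FWER(n,\alpha,\rho)\le \PP(X_1>t)+\sum_{i=2}^n\PP(X_i>c)\,\PP(R_i>t)
\le \PP(X_1>t)+\alpha\,\PP(R_2>t).
\end{equation}
The laws of $X_1$ and $R_2$ do not depend on $n$, and $t\to\infty$. So the
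right-hand side tends to zero.
\end{proof}

\begin{remark}
The proof includes $\rho=1$, where $R_i=0$ almost surely. It uses nothing about
the cutoff beyond \eqref{cutoff}, and nothing about the joint distribution
beyond the laws of the $n-1$ pairs $(X_1,X_i)$.
\end{remark}

\begin{remark}
With $A_i=\{X_i>c\}$, the union bound behind \eqref{key} is
$\PP(\bigcup_i A_i)\le\PP(B)+\sum_i\PP(A_i\setminus B)$. Kounias's inequality
takes $B=A_1$. We take $B=\{X_1>\rho c/2\}$, which is still rare but contains
almost all the mass of each $A_i$.
\end{remark}

We turn to unequal correlations, which are reduced in~\cite{DB} to the
equicorrelated case through Slepian's inequality~\cite{Slepian}. No reduction is
needed here, because the proof above involves only one row of
$\mathbf{\Sigma}_n$. We repeat it with an arbitrary standard normal variable in
place of $X_1$. With Section 5 in mind, we also split the threshold in
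proportion to the standard deviations instead of halving it. For $0<\delta\le1$,
define
\[
\kappa(\delta)=\frac{\delta}{1+\sqrt{1-\delta^2}}\ \ge\ \frac{\delta}{2}.
\]

\begin{theorem}\label{general}
Let $n\ge2$, $0<\alpha<1$ and $0<\delta\le1$. Let $Y\sim N(0,1)$ be jointly
normal with $X_1,\ldots,X_n$, and let $m$ be the number of indices $i$ with
$\operatorname{Corr}(X_i,Y)<\delta$. Then
\[
\FWER(n,\alpha,\mathbf{\Sigma}_n)\le
(1+\alpha)\,\Pb\bigl(\kappa(\delta)\,c_{\alpha,n}\bigr)+\frac{\alpha m}{n}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{general}]
Let $c>0$, $s=\sqrt{1-\delta^2}$ and $t=\kappa(\delta)c$, so that
$t+st=\delta c$. Suppose that $r_i=\operatorname{Corr}(X_i,Y)\ge\delta$. The
variable $R_i=r_iX_i-Y$ is uncorrelated with $X_i$, hence independent of it. It
is centered normal with variance $1-r_i^2\le s^2$, so $\PP(R_i>st)\le\Pb(t)$.
(If $r_i=1$, this probability is zero.) When $X_i>c$ and $Y\le t$, we have
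$R_i>\delta c-t=st$. Therefore
\begin{equation}\label{pair}
\PP(X_i>c,\ Y\le t)\le\Pb(c)\,\Pb(t).
\end{equation}
For the other $m$ indices, the left-hand side of \eqref{pair} is at most
$\Pb(c)$. Summing gives
\begin{equation}\label{sum}
\sum_{i=1}^n\PP(X_i>c,\ Y\le t)\le n\Pb(c)\Bigl(\Pb(t)+\frac mn\Bigr).
\end{equation}
For $c=c_{\alpha,n}$ we have $n\Pb(c)=\alpha$, and the FWER is at most this sum
plus $\PP(Y>t)=\Pb(t)$.
\end{proof}

\begin{corollary}\label{row}
Fix $\alpha\in(0,1)$ and $\delta\in(0,1]$. Suppose that, for each $n$, some row
of $\mathbf{\Sigma}_n$ has at most $m_n$ entries below $\delta$, where
$m_n/n\to0$. Then $\FWER(n,\alpha,\mathbf{\Sigma}_n)\to0$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{row}]
Apply Theorem \ref{general} with $Y=X_j$, where $j$ is the index of that row.
\end{proof}

This contains the extension in~\cite{DB}, whose hypothesis is
$\liminf\rho_{ij}>0$. Indeed, that hypothesis provides $\delta>0$ and $N$ with
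$\rho_{ij}\ge\delta$ for all $i,j\ge N$, so row $N$ has fewer than $N$ entries
below $\delta$. Corollary \ref{row} places no condition on the other rows, and
it allows negative correlations.

\section{Generalized familywise error rates}

The $k$-FWER of Lehmann and Romano~\cite{LR} is the probability of $k$ or more
false rejections. Their single-step procedure uses the cutoff
$c_{k\alpha,n}=\Phi^{-1}(1-k\alpha/n)$. Thus, if $V$ is the number of statistics
above this cutoff,
\[
k\text{-}\FWER(n,\alpha,\mathbf{\Sigma}_n)=\PP(V\ge k).
\]
It is shown in~\cite{DB} that this tends to zero when $\liminf\rho_{ij}>0$ and
$k$ is fixed with $k\alpha<1$. The restriction on $k$ can be relaxed by using
Markov's inequality in place of the union bound, as is done for Kounias-type
bounds in~\cite[Section 4]{DBk}.

\begin{corollary}\label{kfwer}
In the setting of Theorem \ref{general}, let $k$ be a positive integer with
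$k\alpha<n/2$. Then
\[
k\text{-}\FWER(n,\alpha,\mathbf{\Sigma}_n)\le
(1+\alpha)\,\Pb\bigl(\kappa(\delta)\,c_{k\alpha,n}\bigr)+\frac{\alpha m}{n}.
\]
In particular, under the hypothesis of Corollary \ref{row}, the $k$-FWER tends
to zero for every sequence $k=k_n$ with $k_n/n\to0$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{kfwer}]
Take $c=c_{k\alpha,n}>0$ and $t=\kappa(\delta)c$. Markov's inequality, applied
to $V\,\mathbf{1}\{Y\le t\}$, gives
\[
\PP(V\ge k)\le\Pb(t)+\frac1k\sum_{i=1}^n\PP(X_i>c,\ Y\le t).
\]
The bound follows from \eqref{sum}, since now $n\Pb(c)=k\alpha$. For the limit,
choose $Y$ as in Corollary \ref{row} and note that $c_{k_n\alpha,n}\to\infty$
when $k_n/n\to0$.
\end{proof}

\section{Rate of Convergence}

We return to the equicorrelated case. The choice $Y=X_1$ gives the shortest
proof, while choosing $Y$ to be the common factor gives the exact order of the
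FWER.

\begin{theorem}\label{rate}
Let $n\ge2$, $0<\alpha<1$ and $0<\rho\le1$, and put
$\kappa=\kappa(\sqrt\rho)=\sqrt\rho/(1+\sqrt{1-\rho})$. Then
\[
(1-e^{-\alpha})\,\Pb(\kappa c_{\alpha,n})\le\FWER(n,\alpha,\rho)\le
(1+\alpha)\,\Pb(\kappa c_{\alpha,n}).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{rate}]
Realize the statistics as in \eqref{factor}, and put $c=c_{\alpha,n}$. The upper
bound is Theorem \ref{general} with $\delta=\sqrt\rho$ and $m=0$. For the lower
bound, note that $\sqrt\rho\,\kappa+\sqrt{1-\rho}=1$. So $Y>\kappa c$ and
$W_i>c$ together imply $X_i>c$. By independence,
\[
\FWER(n,\alpha,\rho)\ge\Pb(\kappa c)\bigl[1-(1-\alpha/n)^n\bigr]
\ge(1-e^{-\alpha})\,\Pb(\kappa c).\qedhere
\]
\end{proof}

\begin{remark}
A tail estimate enters only if one wants this rate in terms of $n$. Fix $\alpha$
and $\rho$. The relation $\Pb(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ as $x\to\infty$
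(Gordon~\cite{Gordon}) gives $e^{-c^2/2}\asymp c/n$ and $c^2\sim2\ln n$. Hence
$\Pb(\kappa c)\asymp(c/n)^{\kappa^2}/c$, and
\[
\FWER(n,\alpha,\rho)\asymp n^{-\kappa^2}(\ln n)^{(\kappa^2-1)/2}.
\]
For $0<\rho<1$ we have $\kappa^2<\rho<\rho/(1-\rho)$. The approximation
$1-\exp(-\alpha n^{-\rho/(1-\rho)})$, suggested in Remark 1 of the preprint
version of~\cite{DB}, is therefore too small by a power of $n$.
\end{remark}

\section{Concluding Remarks}

Under the global null, the expected number of Bonferroni rejections is $\alpha$
whatever the correlations. The proof shows that, under positive equicorrelation,
almost all of this expectation is carried by the single event
$\{X_1>\rho c_{\alpha,n}/2\}$, whose probability tends to zero. For this reason
the limit can be found without studying the maximum of $n$ independent
variables, and one row of the correlation matrix is enough to force it.

\end{document}
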